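\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm Fr}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\begin{center}
{\Large\bf The reach of continuum Fano inequalities\\[2pt]
in statistical estimation}

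\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The continuum Fano inequality bounds a minimax risk from below by a ratio of
volumes, with no packing set. We determine how much of the risk such an
argument can recover in the Gaussian linear model. For every symmetric convex
parameter set in $\R^d$ and every design, the inequality, applied to a suitable
convex subset, gives the minimax mean-squared error within a factor $d^{1/3}$,
up to logarithms. The exponent is optimal. A single polytope forces this loss
on all log-concave priors, all Cram\'er--Rao and van Trees bounds, and
Assouad's lemma with any hypercube. For squared error in an arbitrary norm, the
optimal exponent is $2/3$. We also find a threshold for rates of convergence:
up to powers of $\log d$, volume always determines a rate $n^{-\beta}$ if and
only if $\beta\ge1/2$.
\end{abstract}

\section{Introduction}

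Minimax lower bounds in high dimensions come from two kinds of argument. One
constructs a large packing set and applies Fano's inequality~\cite{Yu97}. The
other spreads a prior over a ball, a cube or a smooth submodel, and shows that
the parameter is hard to locate in many directions at once. The second kind is
often easier to carry out. This paper asks how much is lost by relying on it.

Throughout, we observe
\begin{equation}\label{eqn:model}
Y=X\theta+n^{-1/2}Z,\qquad \theta\in\Theta\subset\R^d,
\end{equation}
where $\Theta$ is compact and convex, $X$ is a known matrix, $Z$ is standard
Gaussian, and $n>0$ plays the role of a sample size. For a norm $\|\cdot\|$ with
unit ball $B$, the minimax risk is
$\fM_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|^2$.
Our starting point is an inequality of Duchi and Wainwright~\cite{DW13}. We
state it for estimators with arbitrary range, as in~\cite{CGZ16}.

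\begin{lemma}[Continuum Fano]\label{lem:fano}
Let $V$ be uniform on a compact convex set $\cV\subset\Theta$, and let $Y$ be
drawn from~\eqref{eqn:model} with $\theta=V$. Measure volume in the affine hull
of $\cV$. For any estimator $\widehat V$, and any $t>0$ for which the
denominator is positive,
\begin{equation}\label{eqn:fano}
\E\|\widehat V-V\|^2\ \ge\ t^2\Bigg(1-\frac{I(V;Y)+\log2}
{\log\frac{\vol(\cV)}{\sup_{v\in\R^d}\vol((v+tB)\cap\cV)}}\Bigg).
\end{equation}
\end{lemma}

Let $\fV_n$ be the supremum of the right side over $t$ and over compact convex
subsets $\cV$ of every positive dimension. We call it the \emph{volume bound}.
Convexity of $\cV$ is what makes the method free of packings, since a union of
tiny balls would merely reproduce one. Let $\fL_n$ be the supremum of the exact
Bayes risks of all log-concave priors on $\Theta$. Then
\[
\fV_n\le\fL_n\le\fM_n,
\]
and all three quantities are non-increasing in $n$.

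Arguments of this type are known to be sharp in many families of problems.
Duchi and Wainwright treat normal means and linear regression. Donoho, Liu and
MacGibbon~\cite{DLM90} show that the hardest rectangular subproblem gives the
risk of an orthosymmetric, quadratically convex set. Juditsky and
Nemirovski~\cite{JN18} use Gaussian priors for intersections of ellipsoids.
Volume ratios also drive the lower bounds in~\cite{JZ12,MW15,Zhang13}, where
they are used to estimate packing numbers. In the other direction, rectangles
miss a logarithmic factor for the $\ell_1$-ball~\cite{DJ94}. For a general
convex set with $X=I$ and Euclidean loss, the risk is described by local
packing numbers~\cite{Neykov23}. A line segment always recovers $\fM_n$ within a
factor of order $d$. We know of no earlier result that locates the worst case
of $\fM_n/\fV_n$ between a power of $\log d$ and $d$.

We show that over symmetric sets this worst case is $d^{1/3+o(1)}$ for
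Euclidean loss and $d^{2/3+o(1)}$ for general norms.
Section~\ref{sec:main} contains the two main theorems: a guarantee for the
volume bound in every such problem, and a matching obstruction that also
applies to the van Trees and Assouad methods. Section~\ref{sec:consequences}
draws the consequences for risks, sample sizes and rates, and treats general
norms.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\var(W)=\E|W-\E W|^2$, and
$L=\log(ed)$, so that $\sum_{j\le d}1/j\le L$. The vector $G$ is standard
Gaussian, and $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ are the singular values of
$T$. A set $K$ is symmetric if $K=-K$, and $\|\cdot\|_K$ is then its gauge. A
set is $\delta$-separated if its pairwise distances are at least $\delta$. The
letters $c,C$ denote positive universal constants that may change from line to
line. The loss is Euclidean unless stated otherwise.

\section{Two theorems on continuum lower bounds}\label{sec:main}

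\subsection{What volume always recovers}

\begin{theorem}\label{thm:positive}
Let $\Theta$ be symmetric, and let $X$ and $n$ be arbitrary. There are
$k\ge1$ and $n'\in[n,\,n\max\{1,d/k\}^2]$ such that
\begin{equation}\label{eqn:three}
\fV_{n/k}\ge\frac{c}{L}\,\fM_n,\qquad
\fV_n\ge\frac{c}{L\sqrt k}\,\fM_n,\qquad
\fV_{n'}\ge\frac{c}{L^5}\sqrt{\frac n{n'}}\;\fM_n .
\end{equation}
In particular,
\begin{equation}\label{eqn:third}
\fM_n\le C\,d^{1/3}L^{7/3}\,\fV_n .
\end{equation}
\end{theorem}

Here $k$ is the log-cardinality of a hard packing set. We convert the packing
into a convex set in two ways. Averaging about $\sqrt k$ of its points gives a
low-dimensional parallelepiped, at a cost of $\sqrt k$. Linearizing the map
that sends a Gaussian direction to the extreme point of the packing in that
direction costs at most $d/k$. The two costs balance at $k=d^{2/3}$. The second
device is Gaussian $K$-convexity, which Milman and Pisier~\cite{MP87} used to
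compare Gaussian widths with volumes of projections. We need subsets rather
than projections, and we must control their mutual information as well.

Before turning to the proof, we record that little would be gained by
replacing~\eqref{eqn:fano} with an exact Bayes calculation.

\begin{proposition}\label{prop:logconcave}
If $\Theta$ is symmetric, then $\fL_n\le CL^4\,\fV_n$ for every $X$ and $n$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:logconcave}. We use three standard
facts.
\begin{itemize}
\item[(F1)] \emph{Pisier's inequality}~\cite[Chapter 2]{Pisier89}. For any
symmetric convex body $K\subset\R^d$ and measurable $f:\R^d\to K$, the matrix
$T=\E[f(G)G^\top]$ satisfies $\E\|TG\|_K^2\le CL^2$.
\item[(F2)] \emph{Sudakov's inequality and its dual}~\cite[Section 3.3]{LT91}.
If $S$ is $\delta$-separated in $|\cdot|$, then
$\E\max_{u\in S}\ip Gu\ge c\delta\sqrt{\log|S|}$. For any seminorm $N$, the
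Euclidean unit ball is covered by at most $\exp(C(\E N(G))^2/r^2)$ balls of
$N$-radius $r$.
\item[(F3)] \emph{Caffarelli's theorem}~\cite{Caffarelli00}. Let $q$ be a
positive definite quadratic form. A probability measure equal to $e^{-q/2}$
times a log-concave measure is the law of $f(G)$ for a map $f$ with
$q(f(x)-f(y))\le|x-y|^2$. (If the support is degenerate, apply the theorem in
its affine hull.)
\end{itemize}

Replacing $X$ by $\sqrt nX$ reduces Theorem~\ref{thm:positive} to $n=1$.
Passing to the span of $\Theta$, we may assume that $\Theta$ has non-empty
interior. Define
\[
K_k=\{\theta\in\Theta:|X\theta|^2\le k\},\qquad
\omega=\max_{\theta\in K_1}\|\theta\|.
\]
Convexity gives $K_{ak}\subset\sqrt a\,K_k$ for $a\ge1$. In particular,
$\|\theta\|\le\sqrt k\,\omega$ on $K_k$. The following lemma supplies the
packing and is proved in Appendix~\ref{app:packing}. For $X=I$ and Euclidean
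loss, a version without the logarithm is known~\cite{Neykov23}.

\begin{lemma}\label{lem:packing}
Let $\Theta$ be symmetric and let $\|\cdot\|$ be any norm. There are an integer
$k\ge1$ and a number $\delta\ge\omega$ such that $K_k$ contains a
$\delta$-separated set of $2^k$ points and $\fM_1\le CL^2\delta^2$. For
Euclidean loss, $\fM_1\le CL\delta^2$.
\end{lemma}

The next three lemmas produce volume bounds.

\begin{lemma}\label{lem:volume}
Let $\cV\subset\Theta$ be compact, convex and $j$-dimensional, and let $F$ be the
linear space parallel to it. If $V$ is uniform on $\cV$ and $n\var(XV)\le9j$,
then for any loss norm
\[
\fV_n\ge c\,\big(\vol(\cV)/\vol(B\cap F)\big)^{2/j}.
\]
\end{lemma}

\begin{proof}
We have $I(V;Y)\le\frac n2\var(XV)\le4.5j$. Each set $(v+tB)\cap\cV$ lies in a
translate of $2tB\cap F$. Choose $t$ so that $\vol(\cV)=e^{11j}\vol(2tB\cap F)$.
The bracket in~\eqref{eqn:fano} is then at least $1/2$.
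\end{proof}

\begin{lemma}\label{lem:average}
Let $0\in\Theta$, with no symmetry assumed. Suppose that $\Theta$ contains a
$\delta$-separated set $S$ of $2^k$ points, each satisfying $|Xu|^2\le k$ and
$|u|\le\sqrt k\,\delta$. Then $\fV_1\ge c\delta^2/\sqrt k$.
\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt k/10\rceil$. We can choose $u_1,\dots,u_m\in S$, each at
distance at least $\delta/4$ from the span of its predecessors. Otherwise $S$
would lie within $\delta/4$ of a subspace of dimension $h<\sqrt k/10$. Its
projection would be $\delta/2$-separated, and comparing volumes would give
$2^k\le(1+4\sqrt k)^h\le e^{0.4k}$, which is false.

The parallelepiped $\cV=\frac1m\sum_i[0,u_i]$ lies in $\Theta$ and has volume at
least $(\delta/4m)^m$. Moreover $\var(XV)\le k/(12m)\le9m$. The Euclidean unit
ball of $\R^m$ has volume at most $(C/\sqrt m)^m$, so Lemma~\ref{lem:volume}
gives $\fV_1\ge c\delta^2/m$.
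\end{proof}

\begin{lemma}\label{lem:gaussian}
Let $\Theta$ be symmetric, and let $T\in\R^{d\times d}$ satisfy
$\E\|TG\|_\Theta^2\le1$ and $n\op{XT}^2\le1$. For any loss norm, and any
$j$-dimensional subspace $E$ on which $T$ is injective,
\begin{equation}\label{eqn:gaussian}
\fV_n\ge c\,\vol\big(\{g\in E:\|Tg\|\le1\}\big)^{-2/j}.
\end{equation}
For Euclidean loss, $\fV_n\ge c\max_j j\,\sigma_j(T)^2$.
\end{lemma}

\begin{proof}
By Jensen's inequality, replacing $G$ by an orthogonal projection of $G$ does
not increase $\E\|TG\|_\Theta^2$. Markov's inequality then shows that
\[
\mathcal W=\{g\in E:\ |g|\le2\sqrt j,\ \|Tg\|_\Theta\le2\}
\]
has standard Gaussian measure at least $1/2$ in $E$. Hence
$\vol(\mathcal W)\ge\frac12(2\pi)^{j/2}\ge1$. The convex set
$\cV=\frac12T\mathcal W$ lies in $\Theta$, and $n|Xv|^2\le j$ on it.
Lemma~\ref{lem:volume} gives~\eqref{eqn:gaussian}. For the last claim, let $E$ be
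spanned by the top $j$ right singular vectors of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Take $k$, $\delta$ and the separated set $S$ from Lemma~\ref{lem:packing}, so
that $\delta^2\ge c\fM_1/L$. Some $u\in S$ has $|u|\ge\delta/2$. Applying
Lemma~\ref{lem:volume} to the segment $[-u,u]$ at sample size $1/k$ gives the
first inequality in~\eqref{eqn:three}. The second is Lemma~\ref{lem:average}.

For the third, let $f(g)$ maximize $\ip gu$ over $u\in S$, and set
$T_0=\E[f(G)G^\top]$. By (F1) and (F2),
\[
\E\|T_0G\|_\Theta^2\le CL^2,\qquad
\sum_i\sigma_i(T_0)\ge\tr T_0=\E\max_{u\in S}\ip Gu\ge c\delta\sqrt k .
\]
Thus there is an index $j\le d$ with
\begin{equation}\label{eqn:sigma}
\sigma_j(T_0)\ge\frac{c\,\delta\sqrt k}{jL}.
\end{equation}

We next bound the singular values of $XT_0$, which control the information.
Bessel's inequality gives $\fro{XT_0}^2\le\E|Xf(G)|^2\le k$. For any matrix $O$
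with $\op O\le1$,
\[
\tr(O^\top XT_0)\le\E\max_{u\in S}\ip G{O^\top Xu}
\le\sqrt k\sqrt{2\log|S|}\le2k,
\]
so $\sum_i\sigma_i(XT_0)\le2k$. Let $\Pi$ be the orthogonal projection that
annihilates the top $\lfloor j/2\rfloor$ right singular vectors of $XT_0$. Then
\[
\op{XT_0\Pi}\le\min\big\{4k/j,\ \sqrt{2k/j}\big\},\qquad
\sigma_{\lceil j/2\rceil}(T_0\Pi)\ge\sigma_j(T_0).
\]

If $j\ge k$, apply Lemma~\ref{lem:gaussian} with $T=cT_0\Pi/L$ at sample size
$n'=(j/k)^2$. By~\eqref{eqn:sigma},
\[
\fV_{n'}\ge\frac{c\,\delta^2k}{jL^4}=\frac{c\,\delta^2}{L^4\sqrt{n'}}.
\]
If $j<k$, apply it with $T=c\sqrt{j/k}\,T_0\Pi/L$ and $n'=1$, which gives
$\fV_1\ge c\delta^2/L^4$. This proves~\eqref{eqn:three}.

By monotonicity, $\fV_1\ge cL^{-5}\min\{1,k/d\}\fM_1$. For $k>d$ this
implies~\eqref{eqn:third}. For $k\le d$, take its geometric mean with the second
inequality in~\eqref{eqn:three}, using weights $1/3$ and $2/3$.
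\end{proof}

\subsection{What continuum methods can miss}\label{sec:negative}

In this subsection $X=I$. The obstruction applies to two further methods,
which we now define.

The first is the information inequality (see Brown and Low~\cite{BL91}). Let
\begin{equation}\label{eqn:cr}
\fC_n=\inf_{\psi}\ \sup_{\theta\in\Theta}
\Big\{|\psi(\theta)-\theta|^2+\frac1n\fro{\nabla\psi(\theta)}^2\Big\},
\end{equation}
where $\psi$ ranges over $C^1$ maps of $\R^d$ to itself. Taking $\psi$ to be the
mean of an estimator, the Cram\'er--Rao inequality gives $\fC_n\le\fM_n$.

The quantity $\fC_n$ dominates the van Trees bounds of Gill and
Levit~\cite{GL95}, even on curved submodels. Indeed, let $\theta=f(x)\in\Theta$,
where $f$ is smooth and $x\in\R^m$ has a smooth, compactly supported density
$p$. Let $A(x)\in\R^{d\times m}$ be smooth and put $b=\operatorname{div}(pA)/p$.
Integration by parts gives
\[
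\E\ip A{\nabla f}=\E\ip{\psi(f)-f}b+\E\ip{\nabla\psi(f)}{A\nabla f^\top}.
\]
By Cauchy--Schwarz, the van Trees bound satisfies
\[
\frac{(\E\ip A{\nabla f})^2}{\E|b|^2+n\,\E\fro{A\nabla f^\top}^2}\le\fC_n .
\]

Up to a factor of two, $\fC_n$ also dominates log-concave priors.

\begin{lemma}\label{lem:poincare}
If $f:\R^d\to\Theta$ is $n^{-1/2}$-Lipschitz, then $\var(f(G))\le2\fC_n$. Every
posterior of a log-concave prior is the law of such an $f(G)$, and therefore
$\fL_n\le2\fC_n$.
\end{lemma}

\begin{proof}
Write $V=f(G)$. Then $\var(V)\le2\E|V-\psi(V)|^2+2\var(\psi(V))$, and the
Gaussian Poincar\'e inequality gives
$\var(\psi(V))\le n^{-1}\E\fro{\nabla\psi(V)}^2$. The second claim is (F3) with
$q=n|\cdot|^2$.
\end{proof}

The second method is Assouad's lemma~\cite{Yu97}. Let $v\mapsto\theta_v$ be any
map from $\{-1,1\}^m$ to $\Theta$, not necessarily affine, such that
$|\theta_v-\theta_w|^2\ge\tau\,d_{\rm H}(v,w)$ for all $v,w$. Here $d_{\rm H}$ is
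the Hamming distance. The lemma states that
\begin{equation}\label{eqn:assouad}
\fM_n\ge\frac{\tau m}8\min_{d_{\rm H}(v,w)=1}
\big(1-\|P_{\theta_v}-P_{\theta_w}\|_{\rm TV}\big).
\end{equation}
Let $\fA_n$ be the supremum of the right side over all $m$, $\tau$ and such maps.

\begin{theorem}\label{thm:negative}
There is a universal $c_0>0$ with the following property. For all integers
$k,d$ with $4\le k\le c_0d$, there is a symmetric polytope $\Theta$ in the unit
ball of $\R^d$ such that
\[
\fM_n\ge\frac1{12}\quad\text{for all }n\le\frac k2,
\qquad\text{while}\qquad
\max\{\fV_n,\fL_n,\fC_n,\fA_n\}\le C\Big(\frac1{\sqrt n}+\frac kd\Big)
\quad\text{for all }n>0.
\]
\end{theorem}

The polytope is the image of the $\ell_1$-ball of $\R^{2^k}$ under a random
matrix, a construction that goes back to Gluskin~\cite{Gluskin81}. The
projection turns the familiar logarithmic factor for $\ell_1$-balls into a power
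of $d$. The work lies in showing that no prior, submodel or hypercube of the
kinds above recovers this factor. For $\fC_n$, we take $\psi$ to be the Lasso fit
and use the usual bound on the size of its active set~\cite{BRT09}. The Lasso
is sparse at points of $\Theta$, which is all that~\eqref{eqn:cr} examines,
although it need not be sparse at the noisy observation.

\begin{proof}
Let $s_0=\lfloor c_0d/k\rfloor$. For small enough $c_0$, there is a
$d\times2^k$ matrix $U$ with entries $\pm d^{-1/2}$ such that
\begin{equation}\label{eqn:rip}
\tfrac12|z|^2\le|Uz|^2\le\tfrac32|z|^2
\qquad\text{whenever $z$ has at most $2s_0$ non-zero entries;}
\end{equation}
see~\cite{BDDW08}. Let $u_i$ be its columns, and let $\Theta$ be the convex hull
of the points $\pm u_i$.

The $u_i$ are $1$-separated unit vectors. The uniform prior on them has mutual
information at most $n/2$. For $n\le k/2$, the classical Fano inequality gives
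\[
\fM_n\ge\frac14\Big(1-\frac{n/2+\log2}{k\log2}\Big)\ge\frac1{12}.
\]

Now fix an integer $s\in[1,s_0]$ and set $\lambda=4/s$. Let $r(\theta)$ be the
Euclidean projection of $\theta$ onto
$Q=\{x:\max_i|\ip{u_i}x|\le\lambda\}$, and let $\psi_0(\theta)=\theta-r(\theta)$.
Both $r$ and $\psi_0$ are $1$-Lipschitz. Since $0\in Q$,
\begin{equation}\label{eqn:residual}
|r(\theta)|^2\le\ip{r(\theta)}\theta\le\lambda\qquad\text{for }\theta\in\Theta.
\end{equation}
Hence $|r|^2\le2\lambda$ on a neighborhood of $\Theta$. On this neighborhood,
fewer than $s$ indices satisfy $|\ip{u_i}r|=\lambda$. Otherwise~\eqref{eqn:rip}
would give $4\lambda=s\lambda^2\le\frac32|r|^2\le3\lambda$.

The vector $\psi_0(\theta)$ is normal to $Q$ at $r(\theta)$, so it is a
combination of fewer than $s$ columns of $U$. Near $\Theta$, then, $\psi_0$ takes
values in finitely many subspaces of dimension less than $s$. Almost
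everywhere there, its derivative has rank less than $s$ and operator norm at
most one, so that $\fro{\nabla\psi_0}^2\le s$. Convolution with a smooth
symmetric kernel of small support preserves this bound and the bound
$|\psi_0(\theta)-\theta|^2\le2\lambda$ on $\Theta$. Therefore
\begin{equation}\label{eqn:cr-bound}
\fC_n\le\frac8s+\frac sn .
\end{equation}

Lemma~\ref{lem:poincare} gives $\fV_n\le\fL_n\le2\fC_n$. In
Appendix~\ref{app:assouad} we show that also $\fA_n\le C(1/s+s/n)$. For $n\ge1$,
choose $s=\min\{s_0,\lceil\sqrt n\rceil\}$. For $n<1$, all four bounds are at
most $\fM_n\le1$.
\end{proof}

\section{Consequences for minimax lower bounds}\label{sec:consequences}

\subsection{Risks and sample sizes}

The two theorems identify the worst-case loss of the volume bound up to
logarithms. For the information inequality, we obtain the exact order, and
symmetry is not needed.

\begin{corollary}\label{cor:ratio}
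\leavevmode
\begin{itemize}
\item[(a)] The suprema of $\fM_n/\fV_n$ and $\fM_n/\fL_n$ over symmetric
$\Theta\subset\R^d$, designs $X$ and sample sizes $n$ lie between $cd^{1/3}$ and
$Cd^{1/3}L^{7/3}$.
\item[(b)] For $X=I$, the supremum of $\fM_n/\fC_n$ over all compact convex
$\Theta\subset\R^d$ lies between $cd^{1/3}$ and $Cd^{1/3}$. The supremum of
$\fM_n/\fA_n$ is at least $cd^{1/3}$.
\end{itemize}
\end{corollary}

\begin{proof}
For large $d$, the lower bounds follow from Theorem~\ref{thm:negative} with
$k=\lceil d^{2/3}\rceil$ and $n=k/2$. For bounded $d$ they are trivial. The upper
bound in (a) is~\eqref{eqn:third}.

For the upper bound in (b), rescale $\Theta$ so that $n=1$. If $\fM_1$ is at most
a constant, apply Lemma~\ref{lem:volume} to a segment of length
$\min\{1,\diam\Theta\}$. This gives $2\fC_1\ge\fV_1\ge c\fM_1$.

Otherwise we use Neykov's theorem~\cite{Neykov23}. It gives
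$\fM_1\le C\epsilon_*^2$, where $\epsilon_*$ is the supremum of those $\epsilon$
for which some ball of radius $\epsilon$ centered in $\Theta$ contains an
$\epsilon/C_0$-separated subset of $\Theta$ with at least $e^{\epsilon^2}$ points.
Here $C_0$ is universal. Take such an $\epsilon\ge\epsilon_*/2$, move the center
to the origin, and put $k=\lceil\epsilon^2\rceil\ge c\fM_1$. As $\epsilon$ is
large, we obtain a $c\sqrt k$-separated set $S\subset\Theta$ of $2^k$ points of
norm at most $\sqrt k$. Lemma~\ref{lem:average} gives $\fC_1\ge c\sqrt k$.

Let $f$ be the Euclidean projection onto $\Theta$. Then $f(G)$ maximizes
$\ip G\theta-|\theta|^2/2$ over $\Theta$, and $\Theta$ contains $aS$ for
$a\in[0,1]$. For a small constant $a$, (F2) yields
\[
\sqrt{d\var(f(G))}\ge\E\ip G{f(G)}\ge a\,\E\max_{u\in S}\ip Gu-\frac{a^2k}2\ge ck .
\]
By Lemma~\ref{lem:poincare}, $\fC_1\ge ck^2/d$. Combining the two bounds,
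$\fC_1\ge c(\sqrt k)^{2/3}(k^2/d)^{1/3}=ck/d^{1/3}$.
\end{proof}

At a fixed accuracy the contrast is larger. Fix a small $\epsilon>0$ and take
$k=\lfloor\epsilon d\rfloor$ in Theorem~\ref{thm:negative}. Reaching risk below
$1/12$ then requires a sample size of order at least $\epsilon d$. Yet all four
bounds fall to $C\epsilon$ once $n\ge\epsilon^{-2}$, whatever the dimension.

\subsection{Rates of convergence}

Suppose next that the volume bound is at most $An^{-\beta}$ for every $n$. Does
an estimator attain this rate? The answer changes at $\beta=1/2$. Define
\[
\gamma(\beta)=\frac{\beta(1-2\beta)}{1-\beta}\quad\text{for }0<\beta<\tfrac12,
\qquad\gamma(\beta)=0\quad\text{for }\tfrac12\le\beta\le1 .
\]

\begin{corollary}\label{cor:rates}
For every symmetric $\Theta$, every design $X$ and every $\beta\in(0,1]$,
\[
\sup_{n>0}n^\beta\fM_n\le CL^5\,d^{\gamma(\beta)}\sup_{n>0}n^\beta\fV_n .
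\]
For $\beta<1/2$ the exponent $\gamma(\beta)$ cannot be lowered, even when $X=I$
and $\fV_n$ is replaced by $\max\{\fL_n,\fC_n,\fA_n\}$.
\end{corollary}

For direct observations, $\beta=1/2$ corresponds to metric entropy of order
$\epsilon^{-2}$, the boundary of the Donsker regime. The same boundary limits the
comparison between entropy and volumes of projections in convex
geometry~\cite{MP87,Pisier89}. The corollary shows that the threshold persists
under every design, however ill-posed.

\begin{proof}
Let $A=\sup_nn^\beta\fV_n$. The first and third inequalities
in~\eqref{eqn:three} give
\[
n^\beta\fM_n\le CL^5A\,\min\big\{k^\beta,\ (n'/n)^{1/2-\beta}\big\}.
\]
For $\beta\ge1/2$ the minimum is at most one. For $\beta<1/2$, let
$k_*=d^{(1-2\beta)/(1-\beta)}$. The first entry is at most $d^{\gamma(\beta)}$
when $k\le k_*$, and the second is at most $d^{\gamma(\beta)}$ when $k\ge k_*$.

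For sharpness, use Theorem~\ref{thm:negative} with $k=\lceil k_*\rceil$ and $d$
large. Then $\sup_nn^\beta\fM_n\ge cd^{\gamma(\beta)}$. Since
$\fM_n\le\min\{1,d/n\}$, each of the four lower bounds is at most
\[
C\min\{1,n^{-1/2}\}+C\min\{k/d,\,d/n\}
\le Cn^{-\beta}\big(1+k^{1-\beta}d^{2\beta-1}\big)\le Cn^{-\beta}.\qedhere
\]
\end{proof}

\subsection{General norms}

The continuum Fano inequality allows any norm as the loss. Averaging $m$
independent directions can now shrink distances by a factor $m$ rather than
$\sqrt m$, and the exponent changes.

\begin{theorem}\label{thm:norms}
For every symmetric $\Theta\subset\R^d$, every design $X$ and every loss norm,
\[
\fM_n\le C\,d^{2/3}L^{13/3}\,\fV_n .
\]
Conversely, for all large $d$ there are a symmetric polytope, a norm and a sample
size for which, with $X=I$, we have $\fM_n\ge c\,d^{2/3}L^{-1}\fL_n$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:norms}.

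\section{Conclusion}

On symmetric convex sets, volume can replace packing at a logarithmic cost
when the goal is a rate of $n^{-1/2}$ or faster. In general it loses $d^{1/3}$ in
mean-squared error and $d^{2/3}$ in an arbitrary squared norm, up to logarithms.
Exact Bayes calculations with log-concave priors do not reduce these losses.

Several questions remain open. We have not determined the powers of $\log d$,
and our guarantees for $\fV_n$ assume symmetry. For Assouad's lemma we have
proved only a lower bound on the worst-case loss, and only for its classical
form~\eqref{eqn:assouad}; versions that compare mixtures are not covered. We also
do not know whether $\fC_n$ is always within a power of $\log d$ of $\fV_n$.

\appendix

\section{Proof of Lemma~\ref{lem:packing}}\label{app:packing}

Let $k_0$ be the least power of two with $k_0\ge d^2$. Let $\delta$ be the largest
number such that, for some integer $k\in[1,k_0]$, the set $K_k$ contains $2^k$
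points that are $\delta$-separated. Taking $k=1$ shows that $\delta\ge2\omega$.
By maximality, each $K_k$ with $k\le k_0$ is covered by at most $2^k-1$ balls of
radius $\delta$. By the minimax theorem, it suffices to bound the Bayes risk of
an arbitrary prior.

Draw $\theta$ from the prior and $\theta'$ from the posterior given $Y$, and put
$W=(\theta-\theta')/2\in\Theta$. The Bayes risk is at most $4\E\|W\|^2$. The
vector $Z'=Y-X\theta'$ is standard Gaussian, and $XW=(Z'-Z)/2$. Projecting onto
the range of $X$ gives $\E|XW|^4\le3d^2$. For an event $A$ of probability $p$, we
have $|\E[Z\mid A]|^2\le2\log(1/p)$, and likewise for $Z'$. Hence the point
$w_A=\E[W\mid A]\in\Theta$ satisfies
\begin{equation}\label{eqn:cell}
|Xw_A|^2\le2\log(1/p),\qquad\|w_A\|^2\le2\omega^2\log(e/p).
\end{equation}
The second bound uses $\|w\|\le\omega\max\{1,|Xw|\}$ on $\Theta$.

We build successively coarser partitions $\cF_{k_0},\cF_{k_0/2},\dots,\cF_1$ of
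the probability space, where $\cF_k$ has at most $2^k$ cells. Write
$W_k=\E[W\mid\cF_k]$. We shall use that
$\E\|R-\E[R\mid\cF]\|^2\le4\E\|R-R'\|^2$ for any random vector $R$ and any
$\cF$-measurable $R'$.

To form $\cF_{k_0}$, split the event $\{W\in K_{k_0}\}$ according to the covering
of $K_{k_0}$, and let its complement be one further cell with center $0$. Then
\[
\E\|W-W_{k_0}\|^2\le4\big(\delta^2+\omega^2\,\E|XW|^4/k_0\big)\le C\delta^2 .
\]

Given $\cF_{2k}$, call a cell heavy if its probability is at least $2^{-4k}$.
By~\eqref{eqn:cell}, a heavy cell $A$ has $w_A\in K_{9k}\subset3K_k$. Merge the
heavy cells into at most $2^k-1$ groups, according to a covering of $3K_k$ by
balls of radius $3\delta$. Merge all other cells into one group with center $0$.
Since $p\log(e/p)$ increases on $(0,1]$, these other cells satisfy
\[
\sum_A\P(A)\|w_A\|^2\le2^{2k}\cdot2^{-4k}\cdot8k\,\omega^2\le2\omega^2 .
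\]
The resulting partition $\cF_k$ therefore has $\E\|W_{2k}-W_k\|^2\le C\delta^2$.
Finally, \eqref{eqn:cell} gives $\E\|W_1\|^2\le4\omega^2$.

We have written $W$ as a sum of at most $CL$ martingale increments, each with
second moment at most $C\delta^2$. The triangle inequality gives
$\E\|W\|^2\le CL^2\delta^2$. In the Euclidean case the increments are orthogonal,
which gives $CL\delta^2$.\qed

\section{Proof of Proposition~\ref{prop:logconcave}}\label{app:logconcave}

Take $n=1$, and let $\nu$ be a posterior of a log-concave prior, with mean $\mu$
and variance $v>0$. It suffices to prove that $\fV_1\ge cv/L^4$.

Let $\nu'$ be proportional to $e^{-\epsilon|\theta-\mu|^2/2}\nu$, where
$\epsilon=c_1/v$. Log-concavity gives $\E_\nu|\theta-\mu|^4\le Cv^2$
\cite{Borell74}. For independent $\theta,\theta'\sim\nu$ and a small constant
$c_1$, it follows that
\[
\var(\nu')\ge\tfrac12\E\Big[|\theta-\theta'|^2
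\big(1-\tfrac\epsilon2|\theta-\mu|^2-\tfrac\epsilon2|\theta'-\mu|^2\big)\Big]
\ge v-C\epsilon v^2\ge v/2 .
\]
Apply (F3) with $q(\theta)=|X\theta|^2+\epsilon|\theta|^2$. Then $\nu'$ is the law
of $f(G)$, where $f:\R^d\to\Theta$ is $\epsilon^{-1/2}$-Lipschitz and $Xf$ is
$1$-Lipschitz.

For $t\in(0,1]$ and $x\in\R^d$, let
\[
T_{t,x}=\E[f(x+\sqrt tG)G^\top]=\sqrt t\,\E\nabla f(x+\sqrt tG).
\]
Then $\op{XT_{t,x}}\le1$ and $\fro{T_{t,x}}^2\le td/\epsilon$. By (F1),
$\E\|T_{t,x}G\|_\Theta^2\le CL^2$. The It\^o isometry gives
\[
\var(f(G))=\int_0^1\E\fro{T_{t,\sqrt{1-t}\,G}}^2\,\frac{dt}t .
\]
The range $t\le c_1/(4d)$ contributes at most $v/4$. Hence some $T=T_{t,x}$ has
$\fro T^2\ge cv/L$, and so $\max_jj\sigma_j(T)^2\ge cv/L^2$. Now apply
Lemma~\ref{lem:gaussian} to $cT/L$.\qed

\section{Proof of the bound on $\fA_n$ in Theorem~\ref{thm:negative}}
\label{app:assouad}

Fix a hypercube $(\theta_v)$ as in~\eqref{eqn:assouad}, and let $a$ be the length
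of its longest edge. The minimum in~\eqref{eqn:assouad} is at most
$e^{-na^2/8}$, and $a^2e^{-na^2/8}\le C/n$. It therefore suffices to show that
\begin{equation}\label{eqn:cube}
\tau m\le C(1/s+sa^2).
\end{equation}
Since $\tau\le a^2$, we may assume that $m\ge C_1s$ for a large constant $C_1$.
The idea is that rarely used columns of $U$ contribute little, by isoperimetry,
while frequently used columns are too few to separate the vertices.

Write $\psi_0(\theta_v)=Uz(v)$, where $z(v)$ has fewer than $s$ non-zero entries.
By~\eqref{eqn:rip}, $|z(v)-z(w)|^2\le2a^2$ for neighbors $v,w$. Let $v$ be uniform
on the cube, and put
\[
p_i=\P(z_i(v)\ne0),\qquad\kappa=\frac m{100s},\qquad
J=\{i:p_i\ge e^{-\kappa}\}.
\]
Since $\sum_ip_i\le s$, we have $|J|\le se^\kappa$.

Let $v^j$ denote $v$ with coordinate $j$ flipped. For any real function
$g\not\equiv0$, Jensen's inequality and the logarithmic Sobolev inequality on the
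cube~\cite{Gross75} give
\[
\E[g^2]\log\frac1{\P(g\ne0)}\le\Ent(g^2)
\le\frac12\sum_{j=1}^m\E\big(g(v)-g(v^j)\big)^2 .
\]
Summing over $g=z_i$ with $i\notin J$ yields
$\E|z_{J^c}(v)|^2\le ma^2/\kappa=100sa^2$. The Poincar\'e inequality on the cube
gives $\var(\theta_v)\le ma^2/4$. Thus at least half of the vertices satisfy
\begin{equation}\label{eqn:good}
|z_{J^c}(v)|^2\le400sa^2\qquad\text{and}\qquad
|\theta_v-\E\theta_v|\le\sqrt m\,a .
\end{equation}

The set $J$ has at most $e^{s(1+\kappa)}$ subsets of size at most $s$. So there is
a set $H$ of at least $2^{m-1}e^{-s-m/100}$ vertices that
satisfy~\eqref{eqn:good} and share the support of $z_J$. Let $F$ be the span of
the corresponding columns, so that $\dim F\le s$. By~\eqref{eqn:rip},
\eqref{eqn:residual} and~\eqref{eqn:good}, every $\theta_v$ with $v\in H$ lies
within
\[
\eta=2/\sqrt s+\sqrt{600s}\,a
\]
of $F$.

A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. For large $C_1$,
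the set $H$ therefore contains at least $e^{m/10}$ vertices at mutual Hamming
distance at least $m/4$. Their images are $\sqrt{\tau m}/2$-separated. Suppose
that $\sqrt{\tau m}\ge8\eta$. The projections of these images onto $F$ are then
$2\eta$-separated and lie in a ball of radius $\sqrt m\,a$. Hence
\[
e^{m/10}\le(1+\sqrt m\,a/\eta)^s\le(1+\sqrt{m/s})^s,
\]
which is false when $m/s\ge C_1$. Thus $\sqrt{\tau m}<8\eta$, which
proves~\eqref{eqn:cube}.\qed

\section{Proof of Theorem~\ref{thm:norms}}\label{app:norms}

\paragraph{A volume bound in any norm.}
We first show that under the hypotheses of Lemma~\ref{lem:gaussian},
\begin{equation}\label{eqn:anynorm}
\fV_n\ge cL^{-4}(\E\|TG\|)^2 .
\end{equation}
Let $\|\cdot\|_*$ be the dual norm. Choose $\xi(g)$ measurably with
$\|\xi(g)\|_*\le1$ and $\ip{\xi(g)}{Tg}=\|Tg\|$, and set $A=\E[G\,\xi(G)^\top]$.
Then $\tr(AT)=\E\|TG\|$, so $\sigma_j(AT)\ge\E\|TG\|/(jL)$ for some $j$. Let $E$
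be spanned by the top $j$ right singular vectors of $AT$, and let
$D=\{g\in E:\|Tg\|\le1\}$. By (F1),
\[
\E\sup_{x\in ATD}\ip Gx\le\E\|A^\top G\|_*\le CL .
\]
Urysohn's inequality~\cite[Chapter 1]{Pisier89} states that a $j$-dimensional
convex body of Gaussian width $w$ has volume at most $(Cw/j)^j$. Hence
\[
\vol(D)^{1/j}\le\frac{CL}{j\,\sigma_j(AT)}\le\frac{CL^2}{\E\|TG\|},
\]
and~\eqref{eqn:anynorm} follows from~\eqref{eqn:gaussian}.

\paragraph{The upper bound on $\fM_n$.}
Let $n=1$, and take $k$ and $\delta$ from Lemma~\ref{lem:packing}. We have
$\delta\le2\sqrt k\,\omega$, so a longest segment in $K_1$ gives
\begin{equation}\label{eqn:norm-a}
\fV_1\ge c\delta^2/k .
\end{equation}

Write $K=K_k$. The theorem of Lewis, Figiel, Tomczak-Jaegermann and
Pisier~\cite[Chapter 3]{Pisier89} provides an invertible $T_0$ with
\[
\E\|T_0G\|_K^2\le1,\qquad\E\sup_{u\in K}\ip G{T_0^{-1}u}\le CdL .
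\]
The first inequality implies $\fro{XT_0}^2\le k$ and $T_0B_2\subset K$, where
$B_2$ is the Euclidean unit ball. Let $h=\lfloor c_2k/L\rfloor$ for a small
constant $c_2$. Let $\Pi$ annihilate the top $\min\{h,d\}$ right singular vectors
of $XT_0$. Then $\op{XT_0\Pi}^2\le k/(h+1)\le CL$.

We now cover $K$ in three steps. By (F2), $K$ is covered by at most $2^{k/4}$
translates of
\[
\rho T_0B_2\subset\rho T_0(I-\Pi)B_2+\rho T_0\Pi B_2,
\qquad\text{where }\rho=CdL/\sqrt k .
\]
The first summand has dimension at most $h$ and radius at most
$\rho\sqrt k\,\omega\le CdL\delta$. It is covered by at most $(CdL)^h\le2^{k/4}$
balls of radius $\delta/8$. By the dual inequality in (F2), the second summand is
covered by at most $2^{k/4}$ balls of radius $C\rho\,\E\|T_0\Pi G\|/\sqrt k$.

Since $K$ contains $2^k$ points that are $\delta$-separated, these two radii sum
to at least $\delta/2$. Therefore $\E\|T_0\Pi G\|\ge c\delta k/(dL)$.
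Applying~\eqref{eqn:anynorm} to $T=cT_0\Pi/\sqrt L$ gives
\begin{equation}\label{eqn:norm-b}
\fV_1\ge\frac{c\,\delta^2k^2}{d^2L^7}.
\end{equation}
The geometric mean of~\eqref{eqn:norm-a} and~\eqref{eqn:norm-b}, with weights
$2/3$ and $1/3$, is $c\delta^2d^{-2/3}L^{-7/3}$. Together with
$\fM_1\le CL^2\delta^2$, this proves the first claim.

\paragraph{The example.}
Use the polytope of Theorem~\ref{thm:negative} with $k=\lceil d^{2/3}\rceil$.
Take $n=k/2$ and $s=s_0\asymp d^{1/3}$, and define the norm
\[
\|w\|=\max\Big\{\max_i|\ip{u_i}w|,\ |w|/\sqrt s\Big\}.
\]
By~\eqref{eqn:rip}, $\ip{u_i}{u_l}\le1/2$ for $i\ne l$. So the $u_i$ are
$1/2$-separated in this norm, and Fano's inequality gives $\fM_n\ge1/48$.

Let $W$ be a draw from a posterior of a log-concave prior, minus the posterior
mean. By Lemma~\ref{lem:poincare} and~\eqref{eqn:cr-bound}, $W$ is an
$n^{-1/2}$-Lipschitz image of $G$, and $\E|W|^2\le Cd^{-1/3}$. The functions
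\[
\phi_i(w)=\big(|\ip{u_i}w|-2|w|/\sqrt s\big)_+
\]
are $3$-Lipschitz, and by~\eqref{eqn:rip} fewer than $s$ of them are positive at
any point. Thus $p_i=\P(\phi_i(W)>0)$ satisfies $\sum_ip_i\le s$.

If $p_i\le1/2$, Gaussian isoperimetry~\cite[Section 1.1]{LT91} gives
$\P(\phi_i(W)>t)\le p_ie^{-nt^2/18}$. If $p_i>1/2$, Gaussian concentration of
$\ip{u_i}W$ gives $\P(\phi_i(W)>t)\le2e^{-nt^2/2}\le4p_ie^{-nt^2/2}$. A union bound
yields $\P(\max_i\phi_i(W)>t)\le4se^{-nt^2/18}$. Since
$\|w\|\le\max_i\phi_i(w)+2|w|/\sqrt s$, we conclude that
\[
\E\|W\|^2\le\frac{C\log(2s)}n+\frac{C\,\E|W|^2}s\le CL\,d^{-2/3}.
\]
This bounds the risk of the posterior mean under every log-concave prior, so
$\fL_n\le CL\,d^{-2/3}$.\qed

\end{document}
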